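# The saturation level of plain Nyström subsampling in regression and ranking problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plain Nyström subsampling is a regularization by a random projection, and we ask at what smoothness of the target it saturates. The known learning bounds for it stop improving at the index function $\sqrt t$, the level of Tikhonov regularization. We show that the improvement continues up to $t/\psi(t)$, where $\psi$ is the index function of the kernel sections. When $\psi$ and the effective dimension are of power type, we determine the worst-case order of the subsampling error, with no logarithmic gap, in the $L_2$-norm and in the kernel norm. This gives, up to one logarithmic factor, the smallest subsample that preserves the optimal learning rate in regression and ranking. For example, for every bounded kernel with effective dimension $O(\alpha^{-\beta})$, about $n^{1/(3-\beta)}$ of the $n$ inputs suffice for all sufficiently smooth targets. This exponent cannot be lowered. The corresponding earlier guarantee is $n^{1/2}$.

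## 1. Introduction

A kernel method trained on $n$ observations works with a Gram matrix of $n^2$ entries. The Nyström approach [16] looks for the solution in the span of $m$ kernel sections and needs only $O(nm^2)$ operations. In its plain version the $m$ points are drawn uniformly from the training inputs. How small $m$ may be without harming the learning rate has been studied since [1, 12].

Myleiko, Pereverzyev Jr. and Solodky [11] combine this approach with regularization schemes of high qualification, so that smooth regression and ranking targets escape the saturation of Tikhonov regularization. They impose two source conditions with respect to the covariance operator $T$. The target lies in $\operatorname{Range}\varphi(T)$, and the kernel sections lie in $\operatorname{Range}\psi(T)$. This setting suggests a question. Once the regularization scheme no longer saturates, only the random projection can do so. At what smoothness does this happen?

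The known bounds point to $\varphi(t)=\sqrt t$. They measure the Nyström projector $P$ by the single number $\Delta=\|T^{1/2}(I-P)\|$, and they never bound its contribution to the $L_2$-error by less than $\Delta^2$. The same level is familiar from superconvergence in kernel interpolation [7, 13]. To our knowledge, the smallest subsample sizes for smoother targets follow from the bounds of Lin and Cevher [9], who improved on [11]. For a general bounded kernel their sizes tend to $\sqrt n$ as the smoothness grows, however fast the eigenvalues decay. Related results are given in [14] for Sobolev norms and in [10] for targets of low smoothness.

We show that saturation comes later, and that the second source condition locates it. A target with index function $\sqrt t$ is an integral of kernel sections against a square integrable density. This density may be concentrated on the region that the subsample misses. More smoothness forces it to spread out, and at $\varphi(t)=t/\psi(t)$ it becomes bounded. The resulting error law has three regimes, and $\Delta$ describes only the first. We construct one kernel and one input distribution for which all three are sharp for every $m$.

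The closest precedents come from quadrature. Square integrable densities are treated in [2]. The constant density corresponds to the kernel mean embedding. For it, the gain from the effective dimension in the kernel norm was found by Chatalic et al. [5, 6], and our third regime extends their bound. We avoid logarithmic factors by repeatedly sampling a residual, an idea known from randomized approximation [8, 15].

Section 2 fixes the setting. Section 3 gives matching upper and lower bounds for the subsampling error and an example with the Laplace kernel. Section 4 derives learning rates and subsample sizes for the regression and ranking algorithms of [11].

## 2. Problem Settings

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a measure $\rho$ on $X\times[-B,B]$ with marginal $\rho_X$. Write $\|\cdot\|_\rho$ for the norm of $L_2(X,\rho_X)$. The regression and ranking targets are
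$$f_\rho(x)=\int y\,d\rho(y|x),\qquad \overline f_\rho=f_\rho-\int f_\rho\,d\rho_X .$$
For least squares losses, the excess risks of $f$ are $\|f-f_\rho\|_\rho^2$ and $2\min_{c\in\mathbb R}\|f-\overline f_\rho-c\|_\rho^2$, respectively.

Let $\mathsf K$ be a measurable kernel with $\mathsf K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $\mathcal H$. Norms and inner products without an index refer to $\mathcal H$. Put $\mathsf K_x=\mathsf K(\cdot,x)$, let $J:\mathcal H\to L_2(X,\rho_X)$ be the inclusion, and let $T=J^*J\ne0$. Then $J^*h=\int h(x)\mathsf K_x\,d\rho_X(x)$. We treat two error norms together:
$$\|f\|_\vartheta=\|T^\vartheta f\|,\qquad \vartheta\in\{0,\tfrac12\}.$$
Thus $\|f\|_0=\|f\|$ and $\|f\|_{1/2}=\|f\|_\rho$.

An index function is a continuous nondecreasing function on $[0,\infty)$ that is positive on $(0,\infty)$. We allow constants. A qualification $p$ *covers* $\varphi$ if $t^p/\varphi(t)$ is nondecreasing. The targets will belong to
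$$W_\varphi=\{\varphi(T)v:\ \|v\|\le1\},$$
and the kernel sections will satisfy
$$\mathsf K_x=\psi(T)v_x,\qquad \|v_x\|\le b,\quad x\in X. \tag{1}$$
Every bounded kernel satisfies (1) with $\psi\equiv1$. As usual,
$$\mathcal N_x(\alpha)=\langle \mathsf K_x,(T+\alpha)^{-1}\mathsf K_x\rangle,\qquad \mathcal N_\infty(\alpha)=\sup_x\mathcal N_x(\alpha),\qquad \mathcal N(\alpha)=\int\mathcal N_x(\alpha)\,d\rho_X(x).$$
For explicit rates we assume
$$\psi(t)=t^{(1-\gamma)/2},\qquad \mathcal N(\alpha)\le C\alpha^{-\beta},\qquad 0<\beta\le\gamma\le1. \tag{2}$$
The first condition is (29) in [11], with $s=1-\gamma$. It implies $\mathcal N(\alpha)\le\mathcal N_\infty(\alpha)\le b^2\alpha^{-\gamma}$.

Let $Sf=(f(x_i))_{i=1}^n$, where $\mathbb R^n$ has the norm $\|u\|_n^2=n^{-1}\sum u_i^2$. A regularization scheme $g_\alpha$ has qualification at least $p$ if
$$|g_\alpha(t)|\le\frac C{t+\alpha},\qquad |1-tg_\alpha(t)|\le C\Big(\frac\alpha{t+\alpha}\Big)^p,\qquad 0\le t\le\kappa^2. \tag{3}$$
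Examples are the $p$-times iterated Tikhonov method, the Landweber iteration and the spectral cut-off.

Let $\mathbf z^\nu\subset\mathbf z$ be chosen uniformly without replacement. Let $P$ be the orthogonal projector onto the span of the kernel sections at its inputs. The approximants of [11] are
$$f^\alpha_{\mathbf z,\mathbf z^\nu}=g_\alpha(PS^*SP)PS^*\mathbf Y,\qquad \overline f^\alpha_{\mathbf z,\mathbf z^\nu}=g_\alpha(PS^*SP)PS^*\mathbf{DY}, \tag{4}$$
where $\mathbf Y=(y_i)$, $\mathbf{DY}=(y_i-\bar y)$ and $\bar y=n^{-1}\sum y_i$.

The subsampled inputs $\tilde x_1,\tilde x_2,\dots$ are independent with law $\rho_X$. Put $V_m=\operatorname{span}\{\mathsf K_{\tilde x_1},\dots,\mathsf K_{\tilde x_m}\}$ and $V_0=\{0\}$.

**Definition 1.** *The subsampling errors of a function and of a source set are*
$$D_{m,\vartheta}(f)=\Big(\mathbb E\inf_{g\in V_m}\|f-g\|_\vartheta^2\Big)^{1/2},\qquad D_{m,\vartheta}(\varphi)=\sup_{f\in W_\varphi}D_{m,\vartheta}(f).$$

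The map $f\mapsto D_{m,\vartheta}(f)$ is a seminorm. It is at most $\|f\|_\vartheta$ and does not increase with $m$.

The letters $C$ and $c$ denote positive constants that do not depend on sample sizes, on $\alpha$ and $\lambda$, or on the confidence parameter $\delta\in(0,1)$. The symbol $\asymp$ means equality up to such constants.

## 3. Saturation of the plain Nyström projection

We begin by letting one part of the subsample integrate what the other part leaves unexplained.

**Proposition 1.** *For $h\in L_2(X,\rho_X)$, $m\ge0$ and $k\ge1$,*
$$D_{m+k,\vartheta}^2(J^*h)\le\frac1k\int h^2(x)\,D^2_{m,\vartheta}(\mathsf K_x)\,d\rho_X(x).$$

*Proof.* Fix the first $m$ points, and let $Q$ be the orthogonal projector onto $(T^\vartheta V_m)^\perp$. Then $\inf_{g\in V_m}\|f-g\|_\vartheta=\|QT^\vartheta f\|$ for every $f$. The element
$$u=\frac1k\sum_{i=m+1}^{m+k}h(\tilde x_i)\mathsf K_{\tilde x_i}$$
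has mean $J^*h$, and $u+V_m\subset V_{m+k}$. So the distance from $J^*h$ to $V_{m+k}$ is at most $\|QT^\vartheta(J^*h-u)\|$. By independence, the conditional second moment of this norm is at most $k^{-1}\int h^2(x)\|QT^\vartheta \mathsf K_x\|^2d\rho_X(x)$. It remains to average over the first $m$ points. □

For $\lambda>0$, let $j_\lambda$ be the least integer $j\ge0$ with $2^j\lambda\ge\|T\|$, and set
$$M(\lambda)=\sum_{j=1}^{j_\lambda}\big\lceil16\,\mathcal N_\infty(2^j\lambda)\big\rceil .$$
Under (1) and (2), summing a geometric series gives $M(\lambda)\le C\lambda^{-\gamma}$.

**Proposition 2.** *If $m\ge M(\lambda)$, then for all $h\in L_2(X,\rho_X)$ and $x\in X$,*
$$D_{m,\vartheta}^2(J^*h)\le\lambda^{1+2\vartheta}\|h\|_\rho^2, \tag{5}$$
$$D_{m,\vartheta}^2(\mathsf K_x)\le4\lambda^{1+2\vartheta}\mathcal N_x(\lambda). \tag{6}$$

*Proof.* We first show that (5) implies (6) for any pair $(m,\lambda)$. Split $\mathsf K_x=f_1+f_2$ according to the spectral subspaces of $T$ for $[0,\lambda]$ and $(\lambda,\infty)$. Then $D_{m,\vartheta}(f_1)\le\lambda^\vartheta\|f_1\|$. Also $f_2=J^*h$ with $h=JT^{-1}f_2$, and $\|h\|_\rho=\|T^{-1/2}f_2\|$. Hence
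$$D^2_{m,\vartheta}(\mathsf K_x)\le2\lambda^{2\vartheta}\big(\|f_1\|^2+\lambda\|T^{-1/2}f_2\|^2\big).$$
This gives (6), because $\min\{1,\lambda/t\}\le2\lambda/(t+\lambda)$.

Now suppose that (5) holds for $(m,\lambda)$, and let $k\ge16\mathcal N_\infty(\lambda)$. Proposition 1 and (6) give
$$D^2_{m+k,\vartheta}(J^*h)\le\tfrac14\lambda^{1+2\vartheta}\|h\|_\rho^2\le(\lambda/2)^{1+2\vartheta}\|h\|_\rho^2 .$$
So (5) holds for $(m+k,\lambda/2)$. It holds for $(0,2^{j_\lambda}\lambda)$, since $\|T^\vartheta J^*\|^2=\|T\|^{1+2\vartheta}$. After $j_\lambda$ steps we reach $(M(\lambda),\lambda)$. □

The next theorem gives the random projection a residual function, like the one that describes a spectral regularization scheme.

**Theorem 1.** *Assume* (1), *and let $m\ge\max\{1,2M(\lambda)\}$. Then for every $f\in\mathcal H$,*
$$D^2_{m,\vartheta}(f)\le10\,\lambda^{2\vartheta}\langle f,w(T)f\rangle,\qquad w(t)=\min\Big\{1,\ \frac\lambda t,\ \frac{b^2\lambda\,\mathcal N(\lambda)}m\cdot\frac{\psi^2(t)}{t^2}\Big\},$$
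*where $w(0)=1$. In particular, for every index function $\varphi$,*
$$D^2_{m,\vartheta}(\varphi)\le10\,\lambda^{2\vartheta}\sup_{0\le t\le\|T\|}\varphi^2(t)w(t).$$

*Proof.* By continuity we may assume that $f$ is a finite sum of eigenvectors of $T$. Write $f=f_1+f_2+f_3$, grouping the eigenvalues by the term that attains the minimum in $w$. We assign the eigenvalue $0$ to $f_1$. As in the previous proof,
$$D_{m,\vartheta}(f_1)\le\lambda^\vartheta\|f_1\|,\qquad D_{m,\vartheta}(f_2)\le\lambda^{\vartheta+1/2}\|T^{-1/2}f_2\|.$$

For the third part, $f_3=J^*h$ with $h=JT^{-1}f_3$. Condition (1) bounds this density pointwise:
$$|h(x)|=|\langle T^{-1}f_3,\psi(T)v_x\rangle|\le b\,\|\psi(T)T^{-1}f_3\|.$$
Apply Proposition 1 with $M(\lambda)$ points in the first part and $m-M(\lambda)\ge m/2$ points in the second. By (6),
$$D^2_{m,\vartheta}(f_3)\le\frac{8\lambda^{1+2\vartheta}}m\int h^2(x)\mathcal N_x(\lambda)\,d\rho_X(x)\le8\lambda^{2\vartheta}\,\frac{b^2\lambda\mathcal N(\lambda)}m\,\|\psi(T)T^{-1}f_3\|^2 .$$
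The triangle and Cauchy–Schwarz inequalities give the claim with the constant $1+1+8$. □

The first two terms of $w$ correspond to the bounds in terms of $\Delta$, with $\lambda$ in the role of $\Delta^2$. The third term can use smoothness up to $\varphi(t)=t/\psi(t)$.

Under (2), the three terms are separated by the two scales
$$\lambda_m=m^{-1/\gamma},\qquad \tau_m=\lambda_m^{1-\beta/\gamma}.$$
Put
$$E_\varphi(m)=\varphi(\lambda_m)+\sqrt{\lambda_m/\tau_m}\;\varphi(\tau_m)+\sqrt{\lambda_m\tau_m^\gamma}. \tag{7}$$
We call $\varphi$ *regular* if some finite qualification covers it and each of the quotients $\varphi(t)/\sqrt t$ and $\varphi(t)/t^{(1+\gamma)/2}$ is monotone near zero, in either direction. This includes powers, with or without logarithmic factors.

**Corollary 1.** *Under* (1) *and* (2), *every regular $\varphi$ satisfies $D_{m,\vartheta}(\varphi)\le C\lambda_m^\vartheta E_\varphi(m)$.*

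*Proof.* Theorem 1 applies with $\lambda=C_0\lambda_m$ for a large constant $C_0$. Since $\lambda_m^{-\beta}/m=\tau_m^\gamma$, we have $w\le Cw_m$, where
$$w_m(t)=\min\{1,\ \lambda_m/t,\ \lambda_m\tau_m^\gamma/t^{1+\gamma}\}.$$
The branches of $w_m$ change at $\lambda_m$ and $\tau_m$. Let both quotients be monotone on $(0,t_0]$. On this interval $\varphi^2w_m$ is monotone on each branch, so it is largest at $\lambda_m$, $\tau_m$ or $t_0$. At $t_0$, and between $t_0$ and $\|T\|$, it is at most $C\lambda_m\tau_m^\gamma$. □

For $\varphi(t)=t^r$ we get $E_\varphi(m)\asymp m^{-q(r)/\gamma}$, where
$$q(r)=\begin{cases}r,&0<r\le\frac12,\\[2pt] \frac12+\big(1-\frac\beta\gamma\big)\big(r-\frac12\big),&\frac12\le r\le\frac{1+\gamma}2,\\[2pt] \frac{1+\gamma-\beta}2,&r\ge\frac{1+\gamma}2.\end{cases} \tag{8}$$
None of these regimes can be improved.

**Theorem 2.** *Let $0<\beta<\gamma\le1$. There are a measure $\rho_X$ on a countable set and a bounded kernel satisfying* (1) *and* (2), *with the constants in $\mathcal H$, that have the following property. For every regular $\varphi$ and every $m\ge1$, there is $f\in W_\varphi$ with $\int f\,d\rho_X=0$ such that, with probability at least $5/6$,*
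$$\inf_{g\in V_m+\mathbb R}\|f-g\|_\vartheta\ge c\,\lambda_m^\vartheta E_\varphi(m),\qquad\vartheta\in\{0,\tfrac12\}.$$
*If $\varphi(t)=O(t^{(1+\gamma)/2})$ as $t\to0$, then $f$ can be taken to be an eigenfunction of $T$ that does not depend on $m$.*

The target has mean zero and the distance is taken modulo constants. The bound therefore applies to both regression and ranking.

*Proof.* *Step 1: the construction.* For $j\ge1$ let $N_j=\lceil2^{j\beta/\gamma}\rceil\ge2$ and $\theta_j=N_j2^{-j}$. Since $\beta<\gamma$, the sum $\Theta=\sum_j\theta_j$ is finite, and $\Theta\ge\theta_1=1$. Let $X$ be the vertex set of the following weighted tree.

- The root has weight $4\Theta$. Its children are the twins $a_j^+$ and $a_j^-$, $j\ge0$.
- For $j\ge1$, each of $a_j^\pm$ has weight $\theta_j$ and carries $N_j$ leaves of weight $2^{-j}$.
- Each of $a_0^\pm$ has weight $\Theta$ and carries $N_j$ leaves of weight $2^{-j}$ for every $j\ge1$.

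Dividing the weights by $12\Theta$ gives the masses $\rho_x$ of $\rho_X$. The mass of a vertex that is not a leaf equals the total mass of its children. Let $X_a$ consist of $a$ and its descendants, and define
$$d_a=\rho_a^{1/\gamma},\qquad u_a=d_a/\rho_a=d_a^{1-\gamma},\qquad e_a=\sqrt{u_a}\,\mathbf 1_{X_a},\qquad \mathsf K(x,x')=\sum_{a\in X}e_a(x)e_a(x').$$
Then $\mathsf K(x,x)\le3$. A function $f=\sum f_ae_a$ determines its coefficients through
$$\sqrt{u_a}\,f_a=f(a)-f(a'), \tag{9}$$
where $a'$ is the parent of $a$, and $f(a')=0$ if $a$ is the root. Hence $\{e_a\}$ is an orthonormal basis of $\mathcal H$. The basis function of the root is constant.

*Step 2: the assumptions.* Define $\Lambda e_a=d_ae_a$. Each point lies in at most three sets $X_a$, so
$$f(x)^2\le3\sum_{a:\,x\in X_a}u_af_a^2. \tag{10}$$
Since $\rho_X(X_a)\le3\rho_a$, this gives $\|f\|_\rho^2\le9\langle f,\Lambda f\rangle$. Conversely, (9) and the balance of masses give
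$$\langle f,\Lambda f\rangle=\sum_a\rho_a\big(f(a)-f(a')\big)^2\le4\|f\|_\rho^2.$$
Thus
$$\tfrac14\Lambda\le T\le9\Lambda. \tag{11}$$
By (10), (11) and the operator monotonicity of $t^{1-\gamma}$,
$$f(x)^2\le3\langle f,\Lambda^{1-\gamma}f\rangle\le12\,\|T^{(1-\gamma)/2}f\|^2.$$
The Riesz representation theorem now gives (1) with $\psi(t)=t^{(1-\gamma)/2}$ and $b^2=12$.

Also by (11), $\mathcal N(\alpha)\le\sum_a\min\{1,9d_a/\alpha\}$. For $\alpha\le1$ the leaves contribute at most
$$C\sum_j2^{j\beta/\gamma}\min\{1,2^{-j/\gamma}/\alpha\}\le C\alpha^{-\beta}.$$
The other vertices contribute $O(\log(2/\alpha))$, because $\theta_j$ decays geometrically. For $\alpha>1$ we have $\mathcal N(\alpha)\le3/\alpha$. So (2) holds.

*Step 3: missed leaves.* Given $m$, choose $j$ with $2^{j-1}\le m<2^j$. Let $G$ be a set of $N_j$ leaves of weight $2^{-j}$ with a common parent, and let $d$ be their common value of $d_x$. Then
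$$d\asymp\lambda_m,\qquad \rho_X(G)\asymp\tau_m^\gamma .$$
If a leaf $x$ is not subsampled, then $g_x=0$ for every $g\in V_m+\mathbb R$. Each $x\in G$ is subsampled with probability at most $m\rho_x\le1/12$.

Fix $f\in\mathcal H$. By Markov's inequality, with probability at least $5/6$ the missed leaves carry at least half of $\sum_{x\in G}f_x^2$. On this event, (11) gives
$$\inf_{g\in V_m+\mathbb R}\|f-g\|_\vartheta^2\ge\frac{d^{2\vartheta}}8\sum_{x\in G}f_x^2. \tag{12}$$

*Step 4: three targets.* For distinct $x,x'\in G$, the function $e_x-e_{x'}$ has mean zero and is an eigenfunction of $T$ with eigenvalue $d$. The target $f=\varphi(d)(e_x-e_{x'})/\sqrt2$ has $\sum_{G}f_x^2=\varphi^2(d)$. This yields the first term of (7). Here and below we use that $\varphi(t)\asymp\varphi(t')$ when $t\asymp t'$, which holds because a finite qualification covers $\varphi$.

Next let $a$ be $a_j^+$ or $a_0^+$, and take $G$ among its children. Consider the equation
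$$u_a\Big(\frac{\rho_a}t+\sum_{x\text{ child of }a}\frac{\rho_x}{t-d_x}\Big)=1 . \tag{13}$$
Since $d_x\le d_a$, the left side is at least $1$ at $t=2d_a$ and at most $1$ at $t=3d_a$. So there is a solution $t\in[2d_a,3d_a]$.

Set $F(a)=1$, and $F(x)=t/(t-d_x)\in[1,2]$ at the children of $a$. Give $F$ the opposite values on the subtree of the twin of $a$, and set $F=0$ elsewhere. Then $F$ has mean zero. By (13), $J^*F$ equals $t$ at $a$, and it equals $t+d_xF(x)=tF(x)$ at a child $x$. The twin subtree is symmetric, and $J^*F$ vanishes elsewhere. Hence $F\in\mathcal H$, $TF=tF$, and
$$\|F\|^2=\|F\|_\rho^2/t\le16\rho_a/t.$$
By (9), $F_x^2\ge d^2/(t^2u_x)=d\rho_x/t^2$ for $x\in G$. The target $f=\varphi(t)F/\|F\|\in W_\varphi$ therefore satisfies
$$\sum_{x\in G}f_x^2\ge\varphi^2(t)\,\frac{d\,\rho_X(G)}{16\,t\,\rho_a}. \tag{14}$$

For $a=a_j^+$ we have $\rho_a=\rho_X(G)$ and $t\asymp\tau_m$, so (14) yields the second term of (7). For $a=a_0^+$, the quantities $t$, $\rho_a$ and $f$ do not depend on $m$, and (14) yields the third term. We apply (12) to the target that belongs to the largest term. If $\varphi(t)=O(t^{(1+\gamma)/2})$, the third term dominates the others up to a constant. □

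For $\beta<\gamma$, the worst-case subsampling error on $W_{t^r}$ is thus of exact order $m^{-(q(r)+\vartheta)/\gamma}$. Saturation occurs at $r=(1+\gamma)/2$, that is, at $\varphi(t)=t/\psi(t)$. Individual kernels may do better than the worst case. The following example shows that both the gain over $\Delta^2$ and the saturation occur for a standard kernel.

**Example.** Let $\mathsf K(x,x')=e^{-|x-x'|}$ on $\mathbb R$, let $\rho_X$ have the standard normal density $p_X$, and let $m\ge2$.

Projecting $\mathsf K_x$ onto the section at the nearest subsampled point gives $D_{m,0}^2(\mathsf K_x)\le2\,\mathbb E\min_i|x-\tilde x_i|$. The nearest neighbour distances of $m+1$ points on a line sum to at most twice their range. By exchangeability,
$$\int D^2_{m,0}(\mathsf K_x)\,d\rho_X(x)\le C\sqrt{\log m}/m.$$
If $f=Tv$ with $\|v\|\le1$, its density $h=Jv$ satisfies $|h|\le1$. Proposition 1 then gives
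$$D_{2m,0}(f)\le Cm^{-1}\log^{1/4}m. \tag{15}$$
We have $\|(I-P)f\|_\rho\le\Delta\|(I-P)f\|$, and $\Delta^2=O(m^{-1}\log m)$ in probability [12]. So the $L_2$-error is at most $m^{-3/2+o(1)}$ in probability.

For the converse put $s=\sqrt{2\log m}$. With probability at least $1/2$, no subsampled point exceeds $s$. Let $u\ge0$ be a fixed smooth bump translated to $[s,s+1]$, and put $g=(u-u'')/(2p_X)$. Then $J^*g=u$, so on this event $g$ is orthogonal to $V_m$ in $L_2(\mathbb R,\rho_X)$. The leading eigenfunction $f$ of $T$ is positive, and $Tf=\|T\|f$ gives $f(x)\ge ce^{-|x|}$. Its $L_2$-distance from $V_m$ is therefore at least
$$\frac{\int fg\,d\rho_X}{\|g\|_\rho}=\frac{\int fu\,d\rho_X}{\|T\|\,\|g\|_\rho}\ge c\,e^{-s}p_X(s+1)^{3/2}=m^{-3/2-o(1)} .$$
The saturation order is thus $m^{-3/2+o(1)}$. On the same event, $\Delta^2\ge\|u\|_\rho^2/\|u\|^2=m^{-1-o(1)}$.

## 4. Subsample sizes for regression and ranking

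We now show that the approximants (4) realize the gain found in Section 3. No operator monotonicity or operator Lipschitz property of $\varphi$ is needed.

**Theorem 3.** *Let $g_\alpha$ satisfy* (3) *with an integer $p$ that covers $\sqrt t\,\varphi(t)$. Let $0<\lambda\le\alpha\le\|T\|$ and $m\ge1$. Suppose that, for a sufficiently large $C$,*
$$n\ge|\mathbf z^\nu|\ge C\max\Big\{\mathcal N_\infty(\lambda)\log\frac{2\kappa^2}{\lambda\delta},\ m\log\frac2\delta\Big\}. \tag{16}$$
*If $f_\rho\in W_\varphi$, then with probability at least $1-\delta$,*
$$\|f_\rho-f^\alpha_{\mathbf z,\mathbf z^\nu}\|_\vartheta\le C\Big(\alpha^\vartheta\varphi(\alpha)+\alpha^{\vartheta-1/2}\sqrt{\frac{\mathcal N(\alpha)}n}\,\log\frac2\delta+\lambda^\vartheta D_{m,0}(\varphi)\Big).$$
*If $\overline f_\rho\in W_\varphi$, the same bound holds for $\|\overline f_\rho-\overline f^\alpha_{\mathbf z,\mathbf z^\nu}\|_\vartheta$.*

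The proof rests on a deterministic estimate. Its last term involves $I-P$ only on $p+1$ fixed elements of $W_\varphi$, to which Section 3 applies.

**Lemma 1.** *Let $g_\alpha,p,\varphi,\lambda,\alpha$ be as in Theorem 3, and suppose that*
$$\tfrac12(T+\lambda)\le S^*S+\lambda\le\tfrac32(T+\lambda),\qquad\|T^{1/2}(I-P)\|^2\le\lambda. \tag{17}$$
*For $f\in W_\varphi$ and $U\in\mathbb R^n$, put $\hat f=g_\alpha(PS^*SP)PS^*U$ and $f_j=\alpha^j(T+\alpha)^{-j}f$. Then*
$$\|\hat f-f\|_\vartheta\le C\big(\alpha^\vartheta\varphi(\alpha)+\alpha^{\vartheta-1/2}\eta+\lambda^\vartheta\varepsilon\big),$$
*where*
$$\eta=\|(S^*S+\alpha)^{-1/2}S^*(U-Sf)\|+\sum_{j=1}^p\|(T+\alpha)^{-1/2}(T-S^*S)f_j\|,\qquad\varepsilon=\sum_{j=0}^p\|(I-P)f_j\|.$$

*Proof.* The operator inequalities in (17) remain true with $\alpha$ in place of $\lambda$. Moreover, (17) implies
$$\|S(I-P)u\|_n^2\le2\lambda\|(I-P)u\|^2,\qquad u\in\mathcal H. \tag{18}$$
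Put $A=PS^*SP$, $R=\alpha(A+\alpha)^{-1}$ and $|u|_\alpha=\|(A+\alpha)^{1/2}u\|$. Since $P(S^*S+\alpha)P\le A+\alpha$, we have
$$\|(A+\alpha)^{-1/2}Pu\|\le\|(S^*S+\alpha)^{-1/2}u\|\le\sqrt2\,\|(T+\alpha)^{-1/2}u\|,\qquad\|(A+\alpha)^{-1/2}PS^*\|\le1. \tag{19}$$
Apply (3), (18) and (19) to the identity
$$\hat f-Pf=g_\alpha(A)PS^*\big(U-Sf+S(I-P)f\big)-\big(I-g_\alpha(A)A\big)Pf.$$
The result is
$$|\hat f-Pf|_\alpha\le C\big(\eta+\sqrt\lambda\,\varepsilon+|R^pPf|_\alpha\big). \tag{20}$$

To estimate the last term, write
$$R^pPf=Pf_p+\sum_{j=1}^pR^{p-j}\big(RPf_{j-1}-Pf_j\big).$$
Since $\alpha f_{j-1}=(T+\alpha)f_j$,
$$RPf_{j-1}-Pf_j=(A+\alpha)^{-1}P\big[(T-S^*S)f_j+S^*S(I-P)f_j\big].$$
The operator $R$ is a contraction for $|\cdot|_\alpha$. By (18) and (19), the sum over $j$ therefore has $|\cdot|_\alpha$-norm at most $C(\eta+\sqrt\lambda\,\varepsilon)$.

For the remaining term, (17), (18) and $\lambda\le\alpha$ give
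$$|Pf_p|_\alpha^2=\|SPf_p\|_n^2+\alpha\|Pf_p\|^2\le2\|Sf_p\|_n^2+5\alpha\|f_p\|^2\le C\|(T+\alpha)^{1/2}f_p\|^2.$$
As $p$ covers $\sqrt t\,\varphi(t)$,
$$\|(T+\alpha)^{1/2}f_p\|\le\sup_{t\ge0}\ \alpha^p\,\frac{\sqrt{t+\alpha}\,\varphi(t+\alpha)}{(t+\alpha)^p}\le\sqrt\alpha\,\varphi(\alpha).$$
Thus (20) becomes
$$|\hat f-Pf|_\alpha\le C\big(\sqrt\alpha\,\varphi(\alpha)+\eta+\sqrt\lambda\,\varepsilon\big).$$

The element $\hat f-Pf$ lies in the range of $P$, so (17) gives $\|\hat f-Pf\|_\vartheta\le\sqrt2\,\alpha^{\vartheta-1/2}|\hat f-Pf|_\alpha$. Finally, $\alpha^{\vartheta-1/2}\sqrt\lambda\le\lambda^\vartheta$ and $\|(I-P)f\|_\vartheta\le\lambda^\vartheta\varepsilon$. □

*Proof of Theorem 3.* We use two known concentration results.

(a) By [12, Proposition 8], the following holds for $\lambda\le\|T\|$ and $k\ge C\mathcal N_\infty(\lambda)\log(2\kappa^2/(\lambda\delta))$. With probability at least $1-\delta$, the average $T_k$ of $\mathsf K_x\otimes \mathsf K_x$ over $k$ independent inputs satisfies $\frac12(T+\lambda)\le T_k+\lambda\le\frac32(T+\lambda)$.

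(b) Let $\zeta$ be a random element of a separable Hilbert space with $\|\zeta\|\le L$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. By [4, Proposition 2], with probability at least $1-\delta$ the mean of $n$ independent copies is within $2(2L/n+\sigma/\sqrt n)\log(2/\delta)$ of $\mathbb E\zeta$.

We intersect at most $p+5$ events, so their number affects only the constants.

Apply (a) to the sample and to the subsample. The sample gives the first part of (17). A function $u$ in the range of $I-P$ vanishes on the subsample, so $\frac12\langle u,(T+\lambda)u\rangle\le\lambda\|u\|^2$. This is the second part of (17).

Next apply (b) to $\zeta=\omega(x,y)(T+\alpha)^{-1/2}\mathsf K_x$, where $\omega$ is one of the bounded functions $y-f_\rho(x)$ and $f_1(x),\dots,f_p(x)$. Here $L^2\le C\mathcal N_\infty(\alpha)\le Cn$ and $\sigma^2\le C\mathcal N(\alpha)$. Since $\mathcal N(\alpha)\ge1/2$, in the regression case we obtain
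$$\eta\le C\sqrt{\mathcal N(\alpha)/n}\,\log(2/\delta).$$
In the ranking case, $\mathbf{DY}-S\overline f_\rho$ has the entries $y_i-f_\rho(x_i)-(\bar y-\mathbb Ey)$. Since $\|(S^*S+\alpha)^{-1/2}S^*\|\le1$, this adds at most $|\bar y-\mathbb Ey|$ to $\eta$. Applying (b) to $\zeta=y$ shows that the same bound holds.

It remains to bound $\varepsilon$. All $f_j$ belong to $W_\varphi$. By Markov's inequality, the projector $P'$ generated by $m$ subsampled points satisfies
$$\sum_{j=0}^p\|(I-P')f_j\|\le2(p+1)D_{m,0}(\varphi)$$
with probability at least $1/2$. By (16), the subsample contains at least $\log_2((p+5)/\delta)$ disjoint, and hence independent, groups of $m$ points. With probability at least $1-\delta/(p+5)$, one of them satisfies this bound. Since $\|(I-P)f_j\|\le\|(I-P')f_j\|$, we get $\varepsilon\le CD_{m,0}(\varphi)$. Lemma 1 completes the proof. □

For $\varphi(t)=t^r$ and eigenvalues of order $k^{-1/\beta}$, the minimax learning rate in $\|\cdot\|_\vartheta$ is $n^{-(r+\vartheta)/(2r+1+\beta)}$ [3, 4]. The next corollary gives the subsample size at which it is reached.

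**Corollary 2.** *Assume* (1) *and* (2), *let $\varphi(t)=t^r$ with $r>0$, and put*
$$\mu=\frac{\gamma}{2r+1+\beta}\cdot\frac{r+\vartheta}{q(r)+\vartheta}, \tag{21}$$
*with $q$ given by* (8).

*(i) Let* (3) *hold with an integer $p\ge r+\frac12$. Suppose that $\alpha=n^{-1/(2r+1+\beta)}\le\|T\|$ and $|\mathbf z^\nu|\ge Cn^\mu\log(2n/\delta)$. For a target in $W_\varphi$, with probability at least $1-\delta$, the corresponding approximant* (4) *has $\|\cdot\|_\vartheta$-error at most*
$$C\,n^{-(r+\vartheta)/(2r+1+\beta)}\log(2/\delta).$$

*(ii) Let $\beta<\gamma$ and $|\mathbf z^\nu|=o(n^\mu)$. For the kernel and measure of Theorem 2, no estimator with values in $V_{|\mathbf z^\nu|}+\mathbb R$ attains this rate uniformly on $W_\varphi$. This holds for regression and for ranking, even with noiseless outputs.*

*Proof.* For (i), use Theorem 3 with $m=\lceil n^\mu\rceil$ and $\lambda=\lambda_m$. Then $\lambda^{q(r)+\vartheta}\le\alpha^{r+\vartheta}$, and $\lambda\le\alpha$ because $q(r)\le r$. By Corollary 1 and (2), each of the three terms is $O(\alpha^{r+\vartheta}\log(2/\delta))$.

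For (ii), the lower bound of Theorem 2 exceeds the rate by the factor $c\,(n^\mu/|\mathbf z^\nu|)^{(q(r)+\vartheta)/\gamma}$, which tends to infinity. □

**Remark 1.** The bound of [9, Theorem 1] contains the term $\Delta^{1+2\vartheta}$. Combined with the estimate of $\Delta$ in [12], it gives (21) with $\min\{r,\frac12\}$ in place of $q(r)$. For $\gamma=1$ this size is stated explicitly in [9]. The condition $\Delta\le\varphi(\alpha)$ of [11, Theorem 3] corresponds to $\vartheta=0$. Corollary 2 lowers the exponent whenever $r>1/2$ and $\beta<\gamma$; see Table 1.

| | $r=1/2$ | $r=1$ | $r\to\infty$ |
|---|---|---|---|
| $\beta\to0$, from [9] | $1/2$ | $1/2$ | $1/2$ |
| $\beta\to0$, Corollary 2 | $1/2$ | $1/3$ | $1/3$ |
| $\beta=1/2$, from [9] | $2/5$ | $3/7$ | $1/2$ |
| $\beta=1/2$, Corollary 2 | $2/5$ | $12/35$ | $2/5$ |

Table 1. Exponents of $n$ in the subsample size for the optimal $L_2$-rate, with no condition on the kernel sections ($\gamma=1$).

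**Remark 2.** For the $L_2$-rate, one subsample of size $n^{\gamma/(2+\gamma-\beta)}\log n$, up to a constant, serves all $r\ge(1+\gamma)/2$. For $\beta<\gamma$ no smaller exponent does so, by (ii) with $r\to\infty$. Taking $\gamma=1$, we see that the cost is at most $n^{(5-\beta)/(3-\beta)}$ up to logarithms for every bounded kernel. For $\beta<1$ this exponent stays below $2$ uniformly in $r\ge1$.

In the example of Section 3, use (15) and $\lambda=1/m$ in Theorem 3. Then $n^{1/3+o(1)}$ points make the subsampling term $O(n^{-1/2})$ for every $r\ge1$. By the lower bound in that example, no exponent below $1/3$ serves all $r$.

**Remark 3.** For $\vartheta=0$ and $r>1/2$, one may take $\lambda=\alpha$ in Theorem 3. Since $q(r)<r$, the condition in (i) then reduces to $|\mathbf z^\nu|\ge Cn^\mu\log(2/\delta)$, which matches (ii) up to a constant. In the remaining cases a factor $\log n$ separates (i) from (ii). We do not know whether the approximants (4) need it.
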